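# Limit distributions in stochastic optimization and the shape of nearly optimal sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the solution of a sample approximation of an optimization problem has a limit distribution. The feasible set is any compact subset of $\mathbb R^m$, and the objective is any lower semicontinuous function with a unique minimizer. We assume that the sampling error, magnified around that minimizer, converges to a nondegenerate centered Gaussian field, at a rate $\tau_N$ with $\tau_{N+1}/\tau_N\to1$. For scalar normalizations in the range where this approximation holds, the centered solution has a nonzero limit distribution if and only if the true optimal value has a certain deterministic expansion. The same condition gives the second term in the expansion of the sample optimal value. For two classes of fields the condition is geometric. If the field is rough and has stationary increments, as for probability objectives, the sets of nearly optimal points must have a regularly varying radius and a limit shape. If the field is linear, only their convex hulls need a limit shape. This replaces the smoothness and second order regularity assumptions of a theorem of Shapiro by an exact condition, extends that theorem to discontinuous integrands, and gives a converse to cube root asymptotics.

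## 1 Introduction

Let $S\subset\mathbb R^m$ be compact and let $f:S\to\mathbb R$ be lower semicontinuous. We compare the true problem

$$\operatorname*{Min}_{x\in S} f(x) \tag{1.1}$$

with approximating problems

$$\operatorname*{Min}_{x\in S}\hat f_N(x), \tag{1.2}$$

whose objective functions are random. Throughout the paper (1.1) has exactly one optimal solution $x_0$, and $v_0:=f(x_0)$. We write $\hat v_N$ for the optimal value of (1.2), and $\hat x_N$ for an optimal or nearly optimal solution. The main case is

$$f(x)=c(x)+\mathbb E\,g(x,\omega),\qquad \hat f_N(x)=c(x)+N^{-1}\sum_{i=1}^N g(x,\omega_i), \tag{1.3}$$

with an i.i.d. sample and a deterministic lower semicontinuous function $c$.

Our starting point is a result of Shapiro [18, Theorems 4.3 and 4.4]. Suppose that $f$ is twice continuously differentiable near $x_0$, that the second order growth condition holds, and that $S$ is second order regular at $x_0$ in the sense of [3]. Suppose also that $\hat f_N$ is differentiable at $x_0$ and that $\tau_N(\hat f_N-f)$ converges in distribution in the Lipschitz space $W^{1,\infty}(S)$. Then

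$$\tau_N^2[\hat v_N-\hat f_N(x_0)]\Rightarrow\tfrac12\varphi(Z),\qquad \tau_N(\hat x_N-x_0)\Rightarrow\bar d(Z). \tag{1.4}$$

Here $Z$ is the limit of the normalized gradient error, and $\varphi(\zeta)$ is the optimal value of an auxiliary problem that involves the Hessian of $f$ and the curvature of $S$. The second assertion requires the auxiliary problem to have a unique solution $\bar d(\zeta)$ for every $\zeta$.

These assumptions are sufficient. We ask what is necessary, and we allow sampling errors that have no gradient. The following two examples will be used throughout.

**Example 1.1** Suppose that $|g(x,\omega)-g(x',\omega)|\le\kappa(\omega)\|x-x'\|$ on a neighborhood of $S$, with $\mathbb E\kappa^2<\infty$, and that $g(\cdot,\omega)$ is directionally differentiable at $x_0$ with probability one (w.p.1). Many likelihoods and two-stage programs with recourse are of this kind. At distance $r$ from $x_0$ the increment of the sampling error is of order $rN^{-1/2}$. It is asymptotically linear in the displacement if $g(\cdot,\omega)$ is differentiable at $x_0$ w.p.1.

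**Example 1.2** Let $\omega=(a,b)\in\mathbb R^m\times\mathbb R$, and let $g(x,\omega)$ be the indicator of the event $a^Tx\le b$. Then (1.1) balances a cost against a probability. Suppose that $\mathbb E\|a\|<\infty$ and that $b$ has a conditional density $p(\cdot\,|\,a)$ which is continuous and uniformly bounded. The function $\hat f_N$ is discontinuous. At distance $r\gg1/N$ the increment of the sampling error is of order $r^{1/2}N^{-1/2}$, and it resembles a Brownian motion.

Our assumption on the sampling error is stated as (N) in section 2. It says that the increments over a distance $r_N$, divided by $r_N^H/\tau_N$, converge to a random field $W$ whenever $r_N$ tends to zero more slowly than a given resolution. Such sequences are called admissible. Suppose that $W$ is centered Gaussian and nondegenerate, that $\tau_{N+1}/\tau_N\to1$, and that $r_N$ is admissible. Theorem 4.2 then gives a deterministic necessary and sufficient condition for $(\hat x_N-x_0)/r_N$ to have a limit distribution other than the point mass at zero.

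To describe its geometric form, put

$$S_s:=\{x\in S:f(x)\le v_0+s\},\qquad R(s):=\max_{x\in S_s}\|x-x_0\|. \tag{1.5}$$

If $H<1$ and $W$ has stationary increments, as in example 1.2, then by theorem 5.2 such a limit exists exactly when:

- $R$ is regularly varying at zero with an index $\theta<1/H$;
- the sets $(S_s-x_0)/R(s)$ converge as $s\downarrow0$;
- $R(r_N^H/\tau_N)/r_N$ has a positive finite limit.

If $W$ is linear, the same statement holds with the sets replaced by their convex hulls. In both cases the limit distribution determines $\theta$ and the limit set. The sufficiency part, theorem 4.1, also allows fields that are degenerate or not Gaussian, and it contains (1.4).

Many sufficient conditions are known. Constrained problems were studied by Chernoff [5], Geyer [8], King and Rockafellar [11] and Pflug [14]. More recently, Davis, Drusvyatskiy and Jiang [6] treated nonsmooth problems, and Brunel [4] treated convex losses under convex constraints. Knight [12] obtained nonstandard rates in $L_1$ regression. Discontinuous integrands were treated by Kim and Pollard [10] through the argmax theorem, see also [21, section 3.2]. The proof of our theorem 4.1 follows this line of work, except that the rescaled true problems are not required to converge.

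The published converse results known to us are one-dimensional and rely on convexity. They are Smirnov's theorem on sample quantiles [19] and its extension to minimizers of convex U-processes by Ferger [7]. Our main contribution is a converse that needs no convexity, no regularity of the constraints, and no finite dimensional representation of the noise.

## 2 The local sampling error

Put $F(h):=f(x_0+h)-v_0$ if $x_0+h\in S$, and $F(h):=+\infty$ otherwise. By compactness and uniqueness, $F(h_j)\to0$ implies $h_j\to0$. The increment of the sampling error is

$$\Delta_N(h):=(\hat f_N-f)(x_0+h)-(\hat f_N-f)(x_0).$$

It may be extended in any way from $S-x_0$ to $\mathbb R^m$. For a fixed $H>0$ and for $\gamma>0$ let

$$\|w\|_\gamma:=\sup_{d\in\mathbb R^m}\frac{|w(d)|}{(1+\|d\|)^{H+\gamma}}.$$

Let $B$ be the space of continuous functions $w$ with $w(0)=0$ for which all these norms are finite. With these norms $B$ is a separable Fréchet space. Convergence in distribution and the symbols $o_p$, $O_p$ are understood in terms of outer expectations, as in [21].

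**(N)** There are numbers $\tau_N\to\infty$ and $0\le\ell_N\to0$, and a random element $W$ of $B$, with the following property. Call a positive sequence $r_N$ *admissible* if $r_N\to0$ and $\ell_N/r_N\to0$. For every admissible sequence, the fields $W_N(d):=\tau_Nr_N^{-H}\Delta_N(r_Nd)$ converge in distribution to $W$ in each of the norms $\|\cdot\|_\gamma$.

Applying (N) to both $r_N$ and $\lambda r_N$ shows that

$$\lambda^{-H}W(\lambda\,\cdot)\overset{\mathcal D}{=}W\quad\text{for all }\lambda>0. \tag{2.1}$$

Given an admissible sequence, we write

$$s_N:=\frac{r_N^H}{\tau_N},\qquad u_N(d):=\frac{F(r_Nd)}{s_N},\qquad \hat d_N:=\frac{\hat x_N-x_0}{r_N},\qquad V_N:=\frac{\hat v_N-\hat f_N(x_0)}{s_N}.$$

Thus $V_N=\inf(u_N+W_N)$. We assume that $\hat v_N$ and $\hat x_N\in S$ are measurable, and that $\hat f_N(\hat x_N)\le\hat v_N+\varepsilon_Ns_N$ with random variables $\varepsilon_N=o_p(1)$. In other words, $\hat d_N$ is an $\varepsilon_N$-minimizer of $u_N+W_N$.

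The *critical cone* $C$ is the set of $d$ for which there are $t_j\downarrow0$ and $d_j\to d$ with $F(t_jd_j)=o(t_j^H)$. For $H=1$ and differentiable $f$ this is the usual critical cone. We say that $W$ is *nondegenerate on a set* $A$ if $\operatorname{Var}[W(d)-W(d')]>0$ for all distinct $d,d'\in A$.

For sample averages, (N) follows from standard empirical process theory.

**Proposition 2.1** *Let $f$ and $\hat f_N$ be given by (1.3), with $g$ defined on a bounded open set $U\supset S$, and let $0\le \ell_N\to0$. Suppose that:*

(i) *for $x\in U$ and $\delta>0$ there is a measurable $G_{x,\delta}$ with $\mathbb EG_{x,\delta}^2\le M\delta^{2H}$, such that $|g(x',\omega)-g(x,\omega)|\le G_{x,\delta}(\omega)$ for all $x'\in U$ with $\|x'-x\|\le\delta$;*

(ii) *the covariance function of $d\mapsto r^{-H}[g(x_0+rd,\omega)-g(x_0,\omega)]$ converges pointwise as $r\downarrow0$;*

(iii) *for every admissible $r_N$ and every $\varepsilon>0$, the variables $\xi_N:=r_N^{-H}G_{x_0,r_N}$ satisfy $\mathbb E[\xi_N^2;\ \xi_N>\varepsilon\sqrt N]\to0$.*

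*Then* (N) *holds with $\tau_N=\sqrt N$, and $W$ is centered Gaussian with the limiting covariance in* (ii).

**Proof.** Set $g(x,\omega):=g(x_0,\omega)$ outside $U$, and consider the class of functions $g(x_0+h,\cdot)-g(x_0,\cdot)$, $\|h\|\le r$. The part of the ball lying in $U$ has a $\delta$-net of at most $(1+2r/\delta)^m$ points. By (i) these points give brackets of $L_2$-size at most $2M^{1/2}\delta^H$. So the class divided by $r^H$ has polynomial bracketing numbers and an $L_2$-bounded envelope, uniformly in $r$.

The expected supremum of an empirical process is at most a constant times the bracketing entropy integral up to the $L_2$-norm of the envelope [20, Corollary 19.35]. Hence

$$\mathbb E^*\sup_{\|d\|\le T}|W_N(d)|\le M'T^H\quad\text{for all }T>0\text{ and all }N. \tag{2.2}$$

By [20, Theorem 19.28], empirical processes of classes that change with $N$ converge to a tight Gaussian process under three conditions. The covariances must converge. The envelopes must be $L_2$-bounded and satisfy the Lindeberg condition. The $L_2$ modulus of continuity at $\delta_N$ and the bracketing integral over $(0,\delta_N)$ must tend to zero whenever $\delta_N\to0$. On each ball these conditions follow from (i)–(iii), with (iii) applied to multiples of $r_N$. By (i) the limit $W$ has continuous paths, and it inherits (2.2).

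Summing (2.2) over dyadic shells bounds the expectation of $\sup_{\|d\|\ge2^J}|W_N(d)|/\|d\|^{H+\gamma}$ by a constant times $2^{-J\gamma}$, uniformly in $N$. The same bound holds for $W$. Thus $W\in B$ w.p.1, and the convergence holds in $\|\cdot\|_\gamma$. ∎

In example 1.1 take $G_{x,\delta}=\kappa\delta$, $H=1$ and $\ell_N=0$. Condition (ii) holds by dominated convergence, and $W$ has the covariance of the directional derivative of $g(\cdot,\omega)$ at $x_0$. If $g(\cdot,\omega)$ is differentiable at $x_0$ w.p.1, then $W(d)=Z^Td$ with $Z\sim N(0,\Sigma)$, where $\Sigma$ is the covariance matrix of $\nabla_xg(x_0,\omega)$.

In example 1.2 let $G_{x,\delta}$ be the indicator of $|b-a^Tx|\le\delta\|a\|$, and take $H=1/2$ and $\ell_N=1/N$. Condition (iii) holds because $\xi_N\le r_N^{-1/2}=o(\sqrt N)$. Dominated convergence gives (ii), with

$$\operatorname{Var}[W(d)-W(d')]=\sigma^2(d-d'),\qquad \sigma^2(d)=\mathbb E\big[p(a^Tx_0\,|\,a)\,|a^Td|\big]. \tag{2.3}$$

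The probabilistic assumption behind (1.4) also implies (N). Let $\mathcal D\subset W^{1,\infty}(S)$ consist of the functions that are Fréchet differentiable at $x_0$ relative to $S$. We choose the gradient in the linear span of the contingent cone $T_S(x_0)$. It is then a bounded linear function on $\mathcal D$, and $\mathcal D$ is closed.

**Proposition 2.2** *Suppose that $Y_N:=\tau_N(\hat f_N-f)\in\mathcal D$ w.p.1 and that $Y_N\Rightarrow Y$ in $W^{1,\infty}(S)$. Put $Z_N:=\nabla Y_N(x_0)$ and $Z:=\nabla Y(x_0)$. Then* (N) *holds with $H=1$, $\ell_N=0$ and $W(d)=Z^Td$. Moreover, $\|W_N-Z_N^T(\cdot)\|_\gamma=o_p(1)$.*

**Proof.** Extend $\tau_N\Delta_N(h)$ by $Z_N^Th$ outside $S-x_0$. For $y\in\mathcal D$ let $\eta_\delta(y)$ be the supremum of $|y(x)-y(x_0)-(x-x_0)^T\nabla y(x_0)|/\|x-x_0\|$ over $x\in S$ with $0<\|x-x_0\|\le\delta$. This is a continuous seminorm, and $\eta_\delta(y)\downarrow0$ as $\delta\downarrow0$. Separating the cases $\|r_Nd\|\le\delta$ and $\|r_Nd\|>\delta$ gives

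$$\|W_N-Z_N^T(\cdot)\|_\gamma\le\eta_\delta(Y_N)+\text{const}\cdot(r_N/\delta)^\gamma\|Y_N\|.$$

Let $N\to\infty$ and then $\delta\downarrow0$. The claims follow from $\eta_\delta(Y_N)\Rightarrow\eta_\delta(Y)$ and $Z_N\Rightarrow Z$. ∎

## 3 Local problems and their minimizers

Functions $u_j$ *epi-converge* to $u$ if, at each $d$, we have $\liminf u_j(d_j)\ge u(d)$ for all $d_j\to d$, and $u_j(d_j)\to u(d)$ for some $d_j\to d$. Every sequence of nonnegative functions vanishing at zero has an epi-convergent subsequence, and the limit is lower semicontinuous [16, Theorem 7.6]. If $u_j$ epi-converges to $u$, $a_j\to a>0$ and $\mu_j\to\mu>0$, then $a_ju_j(\mu_j\,\cdot)$ epi-converges to $au(\mu\,\cdot)$.

For a set $A\ni0$, let $\mathcal U(A)$ be the class of lower semicontinuous functions $u:\mathbb R^m\to[0,\infty]$ such that $u(0)=0$, $u=+\infty$ outside $A$, and

$$u(d)\ge c_1\|d\|^{H+2\gamma}-c_2\quad\text{for all }d, \tag{3.1}$$

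with some positive $c_1,c_2,\gamma$. Define

$$\Psi_u(w):=\inf_d\{u(d)+w(d)\}.$$

This function is concave and is bounded on $\|\cdot\|_\gamma$-bounded sets. Hence it is Lipschitz continuous on such sets. For $w\in B$ the infimum is attained.

**Lemma 3.1** *Suppose that $u_j\in\mathcal U(\mathbb R^m)$ satisfy (3.1) with the same constants and epi-converge to $u$. Let $w\in B$ and $\|w_j-w\|_\gamma\to0$. Then $\Psi_{u_j}(w_j)\to\Psi_u(w)$. If $d_j$ is an $\epsilon_j$-minimizer of $u_j+w_j$ and $\epsilon_j\to0$, then the sequence $d_j$ is bounded and all its cluster points minimize $u+w$.*

**Proof.** Comparison with $d=0$ and (3.1) show that $d_j$ is bounded. Whenever $d'_j\to d'$, we have $w_j(d_j')\to w(d')$. So the second part of the definition of epi-convergence gives $\limsup\Psi_{u_j}(w_j)\le\Psi_u(w)$. If $d_j\to d$ along a subsequence, the first part gives $u(d)+w(d)\le\liminf\Psi_{u_j}(w_j)$ along that subsequence. Both assertions follow. ∎

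Take $u_j=u$ in the lemma. It follows that the set of $w\in B$ for which $u+w$ has a unique minimizer is a Borel set. The minimizer, denoted $D_u(w)$, is continuous on that set.

**Lemma 3.2** *Suppose that* (N) *holds and that $r_N$ is admissible. Suppose that, along a subsequence, the functions $u_N$ satisfy (3.1) with the same constants and epi-converge to $u$. Then $(W_N,V_N)\Rightarrow(W,\Psi_u(W))$ along the subsequence. If $u+W$ has a unique minimizer $X$ w.p.1, then also*

$$\big(\hat d_N,\ V_N,\ u_N(\hat d_N)\big)\Rightarrow\big(X,\ \Psi_u(W),\ \Psi_u(W)-W(X)\big).$$

**Proof.** We apply the almost sure representation theorem [21, Theorem 1.10.4 and Addendum 1.10.5] to $(W_N,\varepsilon_N)$. It says that if arbitrary maps converge in distribution to a separable Borel limit, then their compositions with suitable perfect, measure preserving maps from one probability space converge almost uniformly. Compose $\hat d_N$ and $V_N$ with the same maps and apply lemma 3.1 to each outcome. For the last coordinate use $|u_N(\hat d_N)+W_N(\hat d_N)-V_N|\le\varepsilon_N$. ∎

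The next lemma is the basis of the converse. It says that the distribution of the minimizer determines the optimal value function. We use the fact that the support $E\subset B$ of a centered Gaussian $W$ is the closure of its Cameron–Martin space [2, Theorem 3.6.1]. In particular, $E$ is a linear space and contains the functions

$$e_a(d):=\operatorname{Cov}[W(d),W(a)],\qquad a\in\mathbb R^m.$$

**Lemma 3.3** *Let $W$ be centered Gaussian and nondegenerate on $A$. For each $u\in\mathcal U(A)$ the function $u+W$ has a unique minimizer w.p.1. For $u_1,u_2\in\mathcal U(A)$ the following are equivalent:*

(a) *$D_{u_1}(W)$ and $D_{u_2}(W)$ have the same distribution;*

(b) *$D_{u_1}(W)=D_{u_2}(W)$ w.p.1;*

(c) *$\Psi_{u_1}=\Psi_{u_2}$ on $E$.*

**Proof.** If $d$ minimizes $u+w$, then

$$\Psi_u(w+te)\le\Psi_u(w)+te(d)\quad\text{for all }e\in B,\ t\in\mathbb R. \tag{3.2}$$

Fix $a$. If $\operatorname{Var}W(a)=0$, then $e_a=0$. Otherwise $W=W'+\xi e_a$, where $\xi:=W(a)/\operatorname{Var}W(a)$ is normal and independent of $W'$. A concave function of one variable has at most countably many kinks. So w.p.1, for all rational $a$, the function $t\mapsto\Psi_u(W+te_a)$ is differentiable at zero. By (3.2) its derivative equals $e_a(d)$ for every minimizer $d$.

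If $e_a(d)=e_a(d')$ for all rational $a$, then the same holds for all $a$ by continuity. Taking $a=d$ and $a=d'$ gives $\operatorname{Var}[W(d)-W(d')]=0$. So the numbers $e_a(d)$ determine the point $d\in A$. This proves uniqueness, and also that (c) implies (b). Clearly (b) implies (a).

Assume (a), and put $X_i:=D_{u_i}(W)$. Since $u_i(X_i)<\infty$ and the two distributions agree, all four variables $u_j(X_i)$ are finite w.p.1. By optimality,

$$u_1(X_1)+W(X_1)\le u_1(X_2)+W(X_2),\qquad u_2(X_2)+W(X_2)\le u_2(X_1)+W(X_1).$$

Adding these gives $(u_2-u_1)(X_2)\le(u_2-u_1)(X_1)$. The two sides have the same distribution, so they are equal w.p.1, as is seen by taking expectations of their arctangents. Both optimality inequalities are therefore equalities. Thus $X_2$ minimizes $u_1+W$, which proves (b).

Finally assume (b). The set of $w\in E$ for which $u_1+w$ and $u_2+w$ have a common minimizer has probability one, and it is closed by lemma 3.1. So it is all of $E$. Fix $w\in E$. By (3.2), the concave functions $t\mapsto\Psi_{u_i}(tw)$, $i=1,2$, have a common supergradient at every $t$. Their derivatives thus agree almost everywhere. Both functions vanish at $t=0$, so they coincide, and (c) follows. ∎

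Almost sure uniqueness for continuous Gaussian processes is in Kim and Pollard [10, Lemma 2.6]. Its connection with differentiability of the optimal value appears in Pimentel [15]. For linear $W$ with a density, the implication from (a) to (b) is the uniqueness of monotone transport maps, due to McCann [13]. For finite sets of alternatives it is related to the inversion theorem of Hotz and Miller [9].

## 4 Expansions of the optimal value and limits of optimal solutions

A positive measurable function $\rho$ is *regularly varying at zero with index* $\theta$ if $\rho(\lambda s)/\rho(s)\to\lambda^\theta$ as $s\downarrow0$, for all $\lambda>0$. We call $\rho$ a *scale function* if, in addition,

$$0\le\theta<1/H,\qquad \rho(s)\to0,\qquad R(s)=O(\rho(s)).$$

Put $u^s(d):=F(\rho(s)d)/s$ and

$$\Psi^s(w):=\Psi_{u^s}(w)=\frac1s\left[\min_{x\in S}\Big\{f(x)+s\,w\Big(\frac{x-x_0}{\rho(s)}\Big)\Big\}-v_0\right]. \tag{4.1}$$

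For $\rho(s)=\sqrt s$ and linear $w$, this is a second order difference quotient of the optimal value function. Let $\mathcal U_\rho$ be the set of all epi-limits of sequences $u^{s_j}$ with $s_j\downarrow0$.

Choose $\theta'\in(\theta,1/H)$. Potter's bound [1, Theorem 1.5.6] gives $\rho(\lambda s)\le\text{const}\cdot\lambda^{\theta'}\rho(s)$ for $\lambda\ge1$ and $\lambda s\le s_0$, with some small $s_0$. Since $R$ is bounded, it follows that $R(\lambda s)\le\text{const}\cdot\lambda^{\theta'}\rho(s)$ for all $\lambda\ge1$ and $s\le s_0$. Hence

$$\|d\|\le\text{const}\cdot\max\{1,u^s(d)\}^{\theta'}.$$

So the functions $u^s$, $s\le s_0$, satisfy (3.1) with the same constants. Since $s=o(\rho(s)^H)$, we also have $\mathcal U_\rho\subset\mathcal U(C)$. By lemma 3.1, the cluster values of $\Psi^s(w)$ as $s\downarrow0$ are the numbers $\Psi_u(w)$, $u\in\mathcal U_\rho$.

**Theorem 4.1** *Suppose that:* (i) *assumption* (N) *holds,* (ii) *$\rho$ is a scale function and $r_N$ is an admissible sequence with $\rho(s_N)/r_N\to1$,* (iii) *the limit $\Psi(w):=\lim_{s\downarrow0}\Psi^s(w)$ exists for every $w$ in the support $E$ of $W$. Then $V_N\Rightarrow\Psi(W)$ and, for any $u\in\mathcal U_\rho$,*

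$$\hat v_N=\hat f_N(x_0)+s_N\Psi_u(W_N)+o_p(s_N). \tag{4.2}$$

*Suppose in addition that:* (iv) *there is a random vector $X$ which, for each $u\in\mathcal U_\rho$, is w.p.1 the only minimizer of $u+W$. Then*

$$\left(\frac{\hat x_N-x_0}{r_N},\ \frac{\hat v_N-\hat f_N(x_0)}{s_N},\ \frac{f(\hat x_N)-v_0}{s_N}\right)\Rightarrow\big(X,\ \Psi(W),\ \Psi(W)-W(X)\big). \tag{4.3}$$

*Condition* (iv) *follows from* (iii) *if $W$ is centered Gaussian and nondegenerate on $C$.*

**Proof.** We have $u_N=u^{s_N}(\mu_N\,\cdot)$ with $\mu_N=r_N/\rho(s_N)\to1$. So (3.1) holds uniformly for large $N$. Every subsequence has a further subsequence along which $u_N$ epi-converges to some $u'\in\mathcal U_\rho$. By (iii), $\Psi_{u'}=\Psi_u=\Psi$ on $E$. The limits in lemma 3.2 therefore do not depend on the subsequence. This gives $(W_N,V_N)\Rightarrow(W,\Psi_u(W))$ and, under (iv), also (4.3). Continuity of $\Psi_u$ yields $V_N-\Psi_u(W_N)\Rightarrow0$, which is (4.2). The last assertion follows from lemma 3.3. ∎

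For $\rho(s)=s^\theta$ with $\theta>0$, condition (ii) is met by $r_N=\tau_N^{-\theta/(1-\theta H)}$, provided this sequence is admissible.

Let us check that theorem 4.1 contains (1.4). Under the assumptions of (1.4), proposition 2.2 gives (N), and second order growth makes $\rho(s)=\sqrt s$ a scale function. Thus $r_N=\tau_N^{-1}$ and $s_N=\tau_N^{-2}$. The deterministic expansion [18, Theorem 4.2] states, for linear perturbations $w(d)=\zeta^Td$, that $\Psi^s(w)\to\frac12\varphi(\zeta)$. So (iii) holds. By proposition 2.2, formula (4.2) becomes

$$\hat v_N=\hat f_N(x_0)+\tfrac12\tau_N^{-2}\varphi(Z_N)+o_p(\tau_N^{-2}).$$

If the auxiliary problem always has a unique solution, the same theorem says that $\bar d$ is the Hadamard directional derivative of the optimal solution. Then $\bar d(\zeta)$ is continuous in $\zeta$ and is the limit of minimizers of $u^s+w$. It is therefore a continuous selection of supergradients of the concave function $\frac12\varphi$, and so $\varphi$ is differentiable. By (3.2), every minimizer of $u+w$ with $u\in\mathcal U_\rho$ equals $\bar d(\zeta)$. This is (iv).

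We now come to the converse. Regular variation and the growth condition are not assumed in it; they are consequences of convergence in distribution.

**Theorem 4.2** *Suppose that:* (i) *assumption* (N) *holds and $\tau_{N+1}/\tau_N\to1$,* (ii) *$W$ is centered Gaussian and nondegenerate on $C$,* (iii) *$r_N$ is admissible. Then the following are equivalent:*

(a) *$(\hat x_N-x_0)/r_N$ converges in distribution to a random vector $X$ with $P(X\ne0)>0$;*

(b) *there is a scale function $\rho$ with $\rho(s_N)/r_N\to1$ such that $\Psi^s$ converges pointwise on $E$, as $s\downarrow0$, to a function that is not identically zero.*

*In that case (4.2) and (4.3) hold.*

**Proof.** Assume (b). Theorem 4.1 gives the convergence. Compare $u\in\mathcal U_\rho$, by lemma 3.3, with the function that is zero at the origin and $+\infty$ elsewhere. This shows that $X=0$ w.p.1 if and only if $\Psi=0$ on $E$. So (a) holds.

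Now assume (a). Since $\hat d_N$ and $\|W_N\|_\gamma$ are bounded in probability, so is $W_N(\hat d_N)$. Moreover,

$$0\le u_N(\hat d_N)\le V_N+\varepsilon_N-W_N(\hat d_N),\qquad V_N\le0.$$

Hence $V_N=O_p(1)$ and $u_N(\hat d_N)=O_p(1)$. Define the nondecreasing function

$$Q(r):=\inf\{F(h)/\|h\|^H:\ \|h\|\ge r\},\qquad r>0.$$

*Step 1: two bounds on $Q$.* Choose $\delta>0$ with $P(\|X\|>\delta)>0$. There is $M_1$ such that, for all large $N$, the event $\{\|\hat d_N\|>\delta,\ u_N(\hat d_N)\le M_1\}$ has positive probability. It is therefore nonempty. With $M_0:=M_1\delta^{-H}$ we get

$$\tau_NQ(\delta r_N)\le M_0\quad\text{for large }N. \tag{4.4}$$

We claim that for every $M>0$ there is $\Lambda(M)$ with

$$\tau_NQ(\Lambda(M)r_N)\ge M\quad\text{for large }N. \tag{4.5}$$

If not, then along a subsequence there are points $h_N$ with $\|h_N\|/r_N\to\infty$ and $\tau_NF(h_N)<M\|h_N\|^H$. These points lie in $S-x_0$, so $F(h_N)\to0$ and $h_N\to0$. We may assume that $h_N/\|h_N\|\to d$. Then $d$ is a unit vector in $C$.

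The numbers $\|h_N\|$, completed by $r_N$ outside the subsequence, form an admissible sequence. So (N) gives $\tau_N\|h_N\|^{-H}\Delta_N(h_N)\Rightarrow W(d)$, which is normal with positive variance. Evaluating the approximating problem at $x_0+h_N$, we obtain

$$V_N\le\left(\frac{\|h_N\|}{r_N}\right)^H\Big[M+\tau_N\|h_N\|^{-H}\Delta_N(h_N)\Big].$$

The bracket is less than $-1$ with probability bounded away from zero. This contradicts $V_N=O_p(1)$ and proves (4.5).

*Step 2: uniform growth.* Let $N$ and $N'$ be large, with $\tau_{N'}\le a\tau_N$ for a fixed $a$. By (4.4) and (4.5),

$$Q(\delta r_N)\le aM_0/\tau_{N'}<Q(\Lambda(2aM_0)r_{N'}),$$

and hence $\delta r_N<\Lambda(2aM_0)r_{N'}$. By symmetry, $r_{N'}/r_N$ stays in a compact subset of $(0,\infty)$ whenever $\tau_{N'}/\tau_N$ does. In particular $r_N\le A\,r_{N+1}$ for some constant $A$.

Put $\Lambda:=\Lambda(2M_0)$ and $b:=\max\{2,\Lambda A/\delta\}$. For small $r$, let $N$ be the last index with $\delta r_N\ge r$. Then $\Lambda r_N\le br$, and so

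$$Q(br)\ge Q(\Lambda r_N)\ge2M_0/\tau_N\ge2Q(\delta r_N)\ge2Q(r).$$

Say this holds for $r\le r_*$, and define $\gamma>0$ by $b^{2\gamma}=2$. Iteration gives $Q(r')\ge\frac12(r'/r)^{2\gamma}Q(r)$ for $r\le r'\le r_*$. Since $Q$ is monotone, the inequality extends, with a smaller constant, to $r\le r_*$ and $r\le r'\le\operatorname{diam}S$.

Take $r=\Lambda r_N$ and $r'=r_N\|d\|$, and use (4.5). For large $N$ and $\|d\|\ge\Lambda$ this gives

$$u_N(d)\ge\|d\|^H\tau_NQ(r_N\|d\|)\ge c_1\|d\|^{H+2\gamma}.$$

(If $r_N\|d\|>\operatorname{diam}S$, then $u_N(d)=+\infty$.) Thus the functions $u_N$ satisfy (3.1) uniformly for large $N$.

*Step 3: a common optimal value function.* Let $\mathcal U_0$ be the set of epi-limits of subsequences of $u_N$. By step 2 and $s_N=o(r_N^H)$, we have $\mathcal U_0\subset\mathcal U(C)$. Lemmas 3.2 and 3.3 give $D_u(W)\overset{\mathcal D}{=}X$ for every $u\in\mathcal U_0$. By lemma 3.3 again, all the functions $\Psi_u$, $u\in\mathcal U_0$, have the same restriction $\Psi$ to $E$, and $\Psi\not\equiv0$.

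For $a>0$ we have $\Psi_{au}(w)=a\Psi(w/a)$ on $E$. Therefore $X_a:=D_{au}(W)$ does not depend, up to null sets, on the choice of $u\in\mathcal U_0$.

*Step 4: regular variation of the normalization.* Let $N_j,N_j'\to\infty$ with $\tau_{N_j'}/\tau_{N_j}\to a\in(0,\infty)$, and put $\mu_j:=r_{N_j'}/r_{N_j}$. By step 2, every subsequence has a further subsequence along which $\mu_j\to\mu\in(0,\infty)$ and $u_{N_j}$ epi-converges to some $u\in\mathcal U_0$. The identity

$$u_{N_j'}(d)=\frac{\tau_{N_j'}}{\tau_{N_j}}\,\mu_j^{-H}u_{N_j}(\mu_jd)$$

shows that $\tilde u:=a\mu^{-H}u(\mu\,\cdot)$ belongs to $\mathcal U_0$.

The minimizer of $\tilde u+W$ is $\mu^{-1}$ times the minimizer of $au+\mu^HW(\cdot/\mu)$. By (2.1) and step 3, it follows that

$$\mu X\overset{\mathcal D}{=}X_a.$$

Since $P(X\neq0)>0$, at most one $\mu>0$ has this property. Hence $\mu_j$ converges to a limit $\mu(a)$ that depends only on $a$, and $\mu(1)=1$.

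Put $n(t):=\min\{N:\tau_N\ge t\}$ and $r(t):=r_{n(t)}$. Since $\tau_{N+1}/\tau_N\to1$, we have $\tau_{n(t)}/t\to1$ as $t\to\infty$. Consequently $r(at)/r(t)\to\mu(a)$ for every $a>0$, and $r(\tau_N)/r_N\to1$. A positive measurable function whose ratios have positive finite limits is regularly varying [1, Theorem 1.4.1]. So $\mu(a)=a^{-q}$ for some $q$, and $q\ge0$ because $r(t)\to0$.

*Step 5: the scale function.* The function $t/r(t)^H$ is regularly varying at infinity with the positive index $1+qH$. It therefore has an asymptotic inverse $T$, which is regularly varying with index $1/(1+qH)$ [1, Theorem 1.5.12]. Define $\rho(s):=r(T(1/s))$. This function tends to zero and is regularly varying at zero with index

$$\theta=\frac{q}{1+qH}\in[0,1/H).$$

Since $T(1/s_N)/\tau_N\to1$, we have $\rho(s_N)/r_N\to1$.

For $s\downarrow0$ put $N:=n(T(1/s))$. Then $r_N=\rho(s)$ and $s_N/s\to1$, so $u^s=(1+o(1))u_N$. Step 2 now gives $R(s)=O(\rho(s))$. Thus $\rho$ is a scale function, and $\mathcal U_\rho\subset\mathcal U_0$. By step 3, $\Psi^s\to\Psi$ on $E$. This proves (b). ∎

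## 5 Limit shapes of nearly optimal sets

We now translate condition (b) into geometry for two types of centered Gaussian fields.

- $W$ is *linear* if $H=1$ and $W(d)=Z^Td$ with $Z\sim N(0,\Sigma)$.
- $W$ is *rough* if $H<1$ and $\operatorname{Var}[W(d)-W(d')]=\sigma^2(d-d')$ for all $d,d'$, where $\sigma^2(d):=\operatorname{Var}W(d)$.

Let $L$ be the linear span of $C$. For a set $A$, write $\langle A\rangle$ for its convex hull in the linear case, and for $A$ itself in the rough case. Convergence of compact sets refers to the Hausdorff metric.

A compact set $K$ is called *star-shaped* if $tK\subset K$ for $0\le t\le1$. For such a set define

$$u_{\theta,K}(d):=\inf\{\lambda>0:\ d\in\lambda^\theta K\}. \tag{5.1}$$

For $\theta>0$ this is the gauge of $K$ raised to the power $1/\theta$. For $\theta=0$ it is zero on $K$ and $+\infty$ elsewhere. If $K\subset L$ and $\theta<1/H$, then $u_{\theta,K}\in\mathcal U(L)$.

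**Proposition 5.1** *Let $W$ be linear or rough, and nondegenerate on $L$. Let $\rho$ be a scale function with index $\theta$, and put $K_s:=\langle S_s-x_0\rangle/\rho(s)$. Then $\Psi^s$ converges pointwise on $E$ if and only if $K_s$ converges to a compact set $K$. In that case $K\subset L$ is star-shaped, and the limit of $\Psi^s$ on $E$ is $\Psi_{u_{\theta,K}}$.*

**Proof.** The sets $K_s$ are bounded. Their cluster points lie in $L$, because $s=o(\rho(s)^H)$. We shall use the identity

$$u^{\lambda s}(d)=\lambda^{-1}u^s\Big(\frac{\rho(\lambda s)}{\rho(s)}\,d\Big),\qquad\lambda>0. \tag{5.2}$$

*Convergence of sets implies convergence of values.* Suppose that $K_s\to K$. For $s'<s$ we have $\rho(s')K_{s'}\subset\rho(s)K_s$. Given $t\in(0,1)$, we can choose $s'$ so that $\rho(s')/\rho(s)\to t$. If $\theta>0$, take $s'=t^{1/\theta}s$. If $\theta=0$, take the first term of the sequence $2^{-n}s$ at which the ratio falls below $t$. Hence $K$ is star-shaped.

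Fix $w\in E$, which is a linear function in the linear case. For each $\lambda>0$,

$$m_s(\lambda):=\min\{w(d):u^s(d)\le\lambda\}=\min_{d\in K_{\lambda s}}w\Big(\frac{\rho(\lambda s)}{\rho(s)}d\Big)\ \longrightarrow\ m(\lambda):=\min_{d\in K}w(\lambda^\theta d).$$

The functions $m_s$ are nonincreasing and $m$ is continuous. So the convergence is uniform on compact subsets of $(0,\infty)$.

Now $\Psi^s(w)=\inf_{\lambda>0}\{\lambda+m_s(\lambda)\}$. By (3.1), $\lambda$ may be restricted to a bounded interval that does not depend on $s$. Restricting it further to $\lambda\ge\epsilon$ changes the infimum by at most $\epsilon$. Therefore

$$\Psi^s(w)\to\inf_{\lambda>0}\{\lambda+m(\lambda)\}=\Psi_{u_{\theta,K}}(w).$$

*The converse for rough fields.* We first show that

$$\text{the restriction of }\Psi_u\text{ to }E\text{ determines }u\in\mathcal U(L). \tag{5.3}$$

Fix $d_0\in L$. For $a\in\mathbb R^m$, and with $y:=d-d_0$, put

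$$q_a(d):=\operatorname{Var}[W(y+a)-W(y)-W(a)]=2\sigma^2(y)+2\sigma^2(a)-\sigma^2(y+a)-\sigma^2(y-a).$$

Then $q_a\ge0$ and $q_a(d_0)=0$. Since $2e_a(d)=\sigma^2(d)+\sigma^2(a)-\sigma^2(d-a)$, we have

$$q_a-q_a(0)=2\,(e_{d_0+a}+e_{d_0-a}-2e_{d_0})\in E.$$

Let $d\in L$ with $d\ne d_0$. The choice $a=y$ and (2.1) give

$$q_y(d)=4\sigma^2(y)-\sigma^2(2y)=(4-4^H)\,\sigma^2(y)>0.$$

This is where $H<1$ is used.

Take a dense sequence $a_i$ in $\mathbb R^m$ and put $q^{(n)}:=n\sum_{i\le n}q_{a_i}$. These continuous functions vanish at $d_0$ and increase to $+\infty$ at every other point of $L$. The level sets of $u$ are compact, so $\min(u+q^{(n)})\uparrow u(d_0)$. Each of these minima is determined by the restriction of $\Psi_u$ to $E$. This proves (5.3).

If $\Psi^s$ converges on $E$, then by (5.3) the set $\mathcal U_\rho$ has a single element $u$, and $u^s$ epi-converges to $u$. From (5.2) we get $u(\lambda^\theta d)=\lambda u(d)$. Hence $K:=\{u\le1\}$ is the closure of $\{u<1\}$. For $\theta>0$ this follows by scaling, and for $\theta=0$ it holds because $u$ takes only the values $0$ and $+\infty$.

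By epi-convergence, all cluster points of $K_s=\{u^s\le1\}$ lie in $K$, and every point of $\{u<1\}$ is a limit of points of $K_s$. The sets are bounded, so $K_s\to K$.

*The converse for linear fields.* Here $E$ consists of the functions $z^T(\cdot)$ with $z$ in the range of $\Sigma$, and we identify such a function with $z$. Suppose that $\Psi^s\to\Psi$ on $E$. By concavity the convergence is locally uniform. Then (5.2) gives $\Psi(tz)=t^\alpha\Psi(z)$ for $t>0$, with $\alpha:=1/(1-\theta)$.

Fix $z$, and put $G:=-\Psi(z)\ge0$ and $\beta_s:=\max_{d\in K_s}(-z^Td)\ge0$. For every $t>0$ we have $t\beta_s\le1-\Psi^s(tz)$. Thus

$$\limsup_{s\downarrow0}\beta_s\le\beta:=\inf_{t>0}\frac{1+t^\alpha G}{t}.$$

If $G=0$, then $\beta_s\to0$. Let $G>0$, and let $d_s$ minimize $u^s(d)+tz^Td$. By (3.2), $z^Td_s$ is a supergradient of $t'\mapsto\Psi^s(t'z)$ at $t$. The limit function is differentiable there. Therefore

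$$-z^Td_s\to\alpha t^{\alpha-1}G,\qquad u^s(d_s)=\Psi^s(tz)-tz^Td_s\to(\alpha-1)t^\alpha G.$$

If $(\alpha-1)t^\alpha G<1$, then $d_s\in K_s$ for small $s$, and so $\liminf\beta_s\ge\alpha t^{\alpha-1}G$. The supremum of this bound over such $t$ equals $\beta$. Hence $\beta_s\to\beta$.

Any two Hausdorff cluster points of $K_s$ are thus compact convex subsets of $L$ with the same support function on the range of $\Sigma$. Since $L\cap\ker\Sigma=\{0\}$, this range induces all linear functionals on $L$. So the cluster points coincide. ∎

**Theorem 5.2** *Suppose that:* (i) *assumption* (N) *holds and $\tau_{N+1}/\tau_N\to1$,* (ii) *$W$ is linear or rough, and nondegenerate on $L$,* (iii) *$r_N$ is admissible. Then $(\hat x_N-x_0)/r_N$ converges in distribution to a random vector $X$ with $P(X\neq0)>0$ if and only if the following three conditions hold:*

(a) *$R$ is regularly varying at zero with an index $\theta\in[0,1/H)$;*

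(b) *the sets $\langle S_s-x_0\rangle/R(s)$ converge as $s\downarrow0$;*

(c) *$R(s_N)/r_N$ has a positive finite limit.*

*In that case let $K:=\lim\langle S_{s_N}-x_0\rangle/r_N$. Then (4.3) holds, with $X$ the unique minimizer and $\Psi(W)$ the optimal value of the problem*

$$\operatorname*{Min}_{d\in\mathbb R^m}\ u_{\theta,K}(d)+W(d). \tag{5.4}$$

*Among pairs $(\theta,K)$ with $\theta\in[0,1/H)$ and $K=\langle K\rangle\ne\{0\}$ a compact star-shaped subset of $L$, different pairs give different distributions of the minimizer of (5.4).*

**Proof.** Let $K\subset L$ be compact and star-shaped. Then $\Psi_{u_{\theta,K}}$ vanishes on $E$ if and only if $K=\{0\}$. Indeed, for a nonzero $d\in K$ we have $\Psi_{u_{\theta,K}}(-te_d)\le1-t\operatorname{Var}W(d)$, which is negative for large $t$.

Suppose that the limit distribution exists and is nonzero. Theorem 4.2 and proposition 5.1 give a scale function $\rho$ with $\rho(s_N)/r_N\to1$ and $K_s\to K\neq\{0\}$. Then $R(s)/\rho(s)\to\max_{d\in K}\|d\|>0$, and (a)–(c) follow.

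Conversely, assume (a)–(c), and let $\rho$ be $R$ divided by the limit in (c). This is a scale function, $\rho(s_N)/r_N\to1$, and $K_s\to K\ne\{0\}$. Proposition 5.1 and theorem 4.2 give (4.3). Lemma 3.3, with $A=L$, identifies $X$ as the minimizer of (5.4).

By the same lemma, the distribution of that minimizer determines $\Psi_{u_{\theta,K}}$ on $E$. In the rough case (5.3) then determines $u_{\theta,K}$, and hence $\theta$ and $K$. In the linear case,

$$\Psi_{u_{\theta,K}}(z)=-(1-\theta)\,\theta^{\theta/(1-\theta)}\Big[\max_{d\in K}(-z^Td)\Big]^{1/(1-\theta)},$$

where $0^0:=1$. The degree of homogeneity determines $\theta$, and the formula then determines the support function of $K$. ∎

For power rates the three conditions reduce to one.

**Corollary 5.3** *Suppose that assumptions* (i) *and* (ii) *of theorem 5.2 hold, that $q>0$, and that $\tau_N^{-q}$ is admissible. Put $\theta:=q/(1+qH)$. Then $\tau_N^q(\hat x_N-x_0)$ has a nonzero limit distribution if and only if $s^{-\theta}\langle S_s-x_0\rangle$ converges, as $s\downarrow0$, to a compact set other than $\{0\}$.*

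**Proof.** Here $r_N=s_N^\theta$ and $s_{N+1}/s_N\to1$. Since $R$ is monotone, condition (c) is equivalent to $R(s)/s^\theta$ having a positive finite limit. That implies (a), and the claim follows from theorem 5.2. ∎

## 6 Examples and a discussion

**Cube root asymptotics.** Consider example 1.2, and suppose that the function $\sigma^2$ in (2.3) is positive away from zero. The field is rough, with $H=1/2$. Corollary 5.3 with $q=2/3$ shows that $N^{1/3}(\hat x_N-x_0)$ has a nonzero limit distribution if and only if

$$s^{-1/2}(S_s-x_0)\to K\ne\{0\}.$$

In that case $N^{2/3}[\hat v_N-\hat f_N(x_0)]$ converges in distribution to the optimal value of (5.4) with $\theta=1/2$. The limit found by Kim and Pollard [10], the minimizer of $\frac12d^TAd+W(d)$ with $A$ positive definite, occurs exactly when $K=\{d:d^TAd\le2\}$. (Here $W$ is nondegenerate on $\mathbb R^m$, so the last part of theorem 5.2 holds with $\mathbb R^m$ in place of $L$.)

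Every pair $(\theta,K)$ with $0\le\theta<1$ and $K\ne\{0\}$ compact and star-shaped occurs in this example. Take $x_0=0$ and $S=K$. Choose the cost $c$ so that $f=u_{\theta,K}$ if $\theta>0$, and $f=\exp(-1/u_{1,K})$ if $\theta=0$. For small $s$ we then have $S_s=s^\theta K$ and $S_s=K/\log(1/s)$, respectively. The corresponding normalizations are $r_N=N^{-\theta/(2-\theta)}$ and $r_N=2/\log N$, and both are admissible.

**Necessity of Chernoff regularity.** As in maximum likelihood estimation, suppose that

$$f(x)=v_0+\tfrac12(x-x_0)^TA(x-x_0)+o(\|x-x_0\|^2)$$

with $A$ positive definite. Suppose that we are in example 1.1 with a linear field and nonsingular $\Sigma$, and that $x_0$ is not an isolated point of $S$. The set $S$ is *Chernoff regular* at $x_0$ if $\operatorname{dist}(x_0+td,S)=o(t)$, as $t\downarrow0$, for all $d\in T_S(x_0)$. This is the classical sufficient condition for $\sqrt N(\hat x_N-x_0)$ to have a limit distribution [5, 8]. We show that it is also necessary for a nonzero limit.

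After a linear change of variables we may take $A=2I$. By corollary 5.3, the convex hulls of $s^{-1/2}(S_s-x_0)$ converge to a set $K$. Let $d\in T_S(x_0)$ be a unit vector. It is a cluster point of the sets $s^{-1/2}(S_s-x_0)$, so $d\in K$. These sets lie in balls of radius $1+o(1)$, and the maximum of $d^T(\cdot)$ over them tends to one. The maximizers therefore converge to $d$, which gives $\operatorname{dist}(x_0+\sqrt s\,d,S)=o(\sqrt s)$.

**The two types of field give different answers.** Let $S\subset\mathbb R^2$ consist of the unit segments of the two nonnegative axes and the points $(2^{-j},2^{-j})$, $j\ge1$. Let $f(x)=(x_1+x_2)^2$, so that $x_0=0$. For $s\le1$ we have $R(s)=\sqrt s$, and the convex hull of $S_s/\sqrt s$ is a fixed triangle. With a linear field and nonsingular $\Sigma$, there is thus a limit at the rate $\tau_N$, although $S$ is not Chernoff regular.

The sets $S_s/\sqrt s$ themselves do not converge. They contain $(\frac12,\frac12)$ when $s=4^{-j}$, and they stay away from that point when $s=2\cdot4^{-j}$. With a nondegenerate rough field, no admissible normalization gives a nonzero limit.

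**Convexity and second order growth are not enough.** Let $\psi(t):=t^2(4+\sin\log|t|)$, with $\psi(0):=0$. This function is convex, since it is continuously differentiable and $\psi''(t)=8+\sin\log|t|+3\cos\log|t|>0$ for $t\neq0$. Take

$$S:=\{x\in\mathbb R^2:\psi(x_1)\le x_2\le1\},\qquad f(x):=x_2.$$

The problem is convex and satisfies the second order growth condition. The radius $R(s)$ is asymptotic to the positive solution of $\psi(t)=s$. Since $\psi$ is not regularly varying, neither is $R$. Under assumptions (i) and (ii) of theorem 5.2, no admissible normalization gives a nonzero limit. So second order regularity cannot simply be deleted from the assumptions of (1.4). An oscillation of a similar kind underlies Shapiro's example of a directionally nondifferentiable metric projection [17].

**Scope of the converse.** Theorems 4.2 and 5.2 concern scalar normalizations centered at $x_0$, and nondegenerate Gaussian fields. They do not cover different rates in different directions. Nor do they cover the scale $r_N$ of order $1/N$ in example 1.2, at which the Gaussian approximation fails.

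The converse also concerns the optimal solution, and it has no analogue for the distribution of the optimal value alone. To see this, let $S$ be the closure of the spiral $\{e^{-t}(\cos t,\sin t):t\ge0\}$, and take $c(x)=\|x\|^2$ and $g(x,\omega)=\omega^Tx$ with $\omega\sim N(0,I)$. The sets $\sqrt N S$ are rotated, increasing pieces of one spiral. By rotation invariance of $\omega$, the variable $N[\hat v_N-\hat f_N(0)]$ converges in distribution. But $S$ is not Chernoff regular at zero, so $\sqrt N\hat x_N$ has no nonzero limit distribution.
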